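\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}

\title{Achieving Optimal Dynamic Regret against Strategic Adversaries\\ in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner with $n$ actions who plays an unknown zero-sum game for $T$ rounds and competes with the best response of every round. The adversary runs Follow the Regularized Leader or Online Mirror Descent with an arbitrary, unknown, strongly convex regularizer. When the adversary is tuned for $O(\sqrt T)$ regret, the Prod-BR algorithm of Dinh, Nguyen, Zemkoho and Tran-Thanh has $O(\sqrt T)$ dynamic regret. We propose Damped Best Response (DBR), which achieves $O(T^{1/6}(\log n)^{1/3})$, and we prove that this rate is optimal for deterministic learners. More generally, if the adversary is tuned for regret $\Gamma\in[\sqrt T,T]$, the minimax dynamic regret of deterministic learners is
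\[
\Theta\Big(\Gamma\,\big(\tfrac{\log n}{T}\big)^{1/3}\Big)
\]
whenever $T^2\le n\le \exp(T/\log^3T)$. The constants are absolute, and the upper bound also holds for smaller $n$. For $\Gamma\le T^{5/6}$, a restarted version of DBR attains the same rate without knowing $\Gamma$ and has $O(\sqrt{T\log n})$ external regret against every loss sequence.
\end{abstract}

\section{Introduction}

Follow the Regularized Leader (FTRL) and Online Mirror Descent (OMD) are the default ways to play a repeated game, so a learner will often face one of them. Dinh et al.~\cite{dinh23} call such an opponent a \emph{strategic adversary}. They observe that its strategy moves by only $O(1/\sqrt T)$ per round. A best response to the previous loss vector is therefore nearly a best response to the current one. Their Prod-BR algorithm uses this to obtain $O(\sqrt T)$ dynamic regret, although dynamic regret grows linearly against a general adversary.

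This argument uses only the slow variation of the losses, and slow variation can give nothing better. Indeed, if all losses are independent and uniform on $\{0,1/\sqrt T\}$, every learner has expected dynamic regret $\Omega(\sqrt T)$. A strategic adversary, however, moves in response to the learner. The learner may be able to \emph{make} it predictable, even without knowing the game or the regularizer. This leads to the question:
\[
\emph{How well can we best-respond to a no-regret algorithm that we do not know?}
\]

We answer it for zero-sum games. \textbf{First}, we introduce Damped Best Response (DBR). Against every FTRL or OMD adversary whose standard regret bound is of order $\Gamma$, it has dynamic regret $O(\Gamma(\log n/T)^{1/3})$. For $\Gamma=O(\sqrt T)$ this lowers the exponent of $T$ from $1/2$ to $1/6$. The bound needs no smoothness of the regularizer, no uniqueness of the equilibrium and no game-dependent constant. \textbf{Secondly}, we show that the learner need not know $\Gamma$, and can keep optimal external regret in case the adversary is not strategic. \textbf{Finally}, we prove a lower bound that matches the upper bound in $\Gamma$, $T$ and $n$ simultaneously. It applies to all deterministic learners with $n\ge T^2$ actions, and the hard adversary is an instance of OMD.

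\section{Related Work}

\textbf{Dynamic regret against no-regret learners:} The closest work is \cite{dinh23}. Its $O(\sqrt T)$ bound is, to our knowledge, the best published one for an unknown game and an arbitrary regularizer. That bound does not need the game to be zero-sum, whereas ours does. Earlier, Dinh et al.~\cite{dinh20} obtained $O(T^{3/4})$ for a learner who knows the payoff matrix. Cai and Zheng~\cite{cai23} obtain $O(\log T)$ dynamic regret in monotone games when \emph{all} players run their accelerated algorithm. Here only one player is under our control. Another line of work maximizes the total payoff against a no-regret learner in a known game \cite{deng19,assos24,su26}, which is a different objective.

\textbf{Stabilizing learning dynamics:} Our upper bound uses three existing ideas. Prediction errors are cancelled against the movement of the other player, as in optimistic learning \cite{rakhlin13,syrgkanis15}. The adversary is viewed as a passive system \cite{cheung21}, and discounting is used to damp it, as in the continuous-time dynamics of \cite{gao19}. Finally, we compare the adversary with a moving average of its own past, in the spirit of Zames--Falb multipliers \cite{zames68}.

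\textbf{Lower bounds:} We use a resisting oracle \cite{nemirovski83} and then build the regularizer by convex interpolation \cite{taylor17}. Dragomir et al.~\cite{dragomir22} similarly choose a worst-case mirror map in convex optimization. Tsuchiya~\cite{tsuchiya26} builds a payoff matrix adaptively to prove external regret lower bounds for deterministic learning dynamics.

\section{Preliminary}

In round $t$ the learner chooses $f_t$ in the simplex $\Delta_n$ and the adversary chooses $y_t$ in a compact convex set $Y\subset\mathbb R^m$. The learner observes the loss vector $x_t=Ay_t$ and pays $\ip{f_t}{x_t}$ to the adversary. We assume $Ay\in[0,1]^n$ for all $y\in Y$. The learner knows neither $A$ nor $Y$. It is \emph{deterministic} if the mixed strategy $f_t$ is a function of $x_1,\dots,x_{t-1}$. The value of the game is $V=\max_{y\in Y}\min_i(Ay)(i)$, attained at some $y^*$.

\begin{definition}[\textbf{Dynamic and external regret}]
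The dynamic regret is
\[
\DR_T=\sum_{t=1}^T\Big(\ip{f_t}{x_t}-\min_i x_t(i)\Big).
\]
The external regret is $\sum_t\ip{f_t}{x_t}-\min_i\sum_tx_t(i)$, which is at most $\DR_T$.
\end{definition}

\begin{definition}[\textbf{Strategic adversary}]
Let $\|\cdot\|$ be any norm with $\|Av\|_\infty\le\|v\|$ for all $v$. Let $R:Y\to[0,B]$ be continuous and $1$-strongly convex for this norm, and let $\mu>0$. A strategic adversary starts at $y_1=\argmin_YR$ and follows one of the rules
\begin{align*}
\text{FTRL:}\quad y_{t+1}&=\argmax_{y\in Y}\ \mu\textstyle\sum_{s\le t}\ip{f_s}{Ay}-R(y),\\
\text{OMD:}\quad y_{t+1}&=\argmax_{y\in Y}\ \mu\ip{f_t}{Ay}-D_R(y,y_t).
\end{align*}
For OMD, $R$ is differentiable at the iterates and $D_R$ is its Bregman divergence. The class $\Adv(\Gamma)$ consists of all such games and adversaries with $B/\mu\le\Gamma$ and $\mu T\le\Gamma$.
\end{definition}

The norm condition says that the payoff vectors $A^\top f_t$ have dual norm at most $1$. These are therefore the usual hypotheses under which the adversary has external regret $O(B/\mu+\mu T)=O(\Gamma)$. For example, Multiplicative Weights Update (MWU) on $m$ actions with $\mu=\sqrt{\ln m/T}$ belongs to $\Adv(\sqrt{T\ln m})$.

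We write $e_i$ for unit vectors, $\one$ for the all-ones vector, and $\psi(f)=\sum_if(i)\ln f(i)$. Put
\[
L=\ln n,\qquad \eps=(L/T)^{1/3},\qquad \nu=\Gamma/T .
\]
On $\Delta_n$ the function $\psi$ takes values in $[-L,0]$ and is $1$-strongly convex for $\|\cdot\|_1$. Throughout we assume
\[
n,T\ge3,\qquad \Gamma\ge\sqrt T,\qquad L\le T/\ln^3T\quad(\text{that is, }\eps\le1/\ln T).
\]
All constants in $O(\cdot)$ are absolute. The next lemma contains everything that the upper bound uses about the adversary.

\begin{lemma}\label{lem:adv}
For a strategic adversary with $\mu\le\nu$ there are convex functions $\Phi_t:Y\to[0,\infty)$ with $\Phi_t(y_t)=0$ and $\Phi_1\le B/\mu$ such that, for all $u\in Y$,
\begin{equation}\label{eq:adv}
\ip{f_t}{x_{t+1}-Au}\ \ge\ \Phi_{t+1}(u)-\Phi_t(u)+\frac{\|x_{t+1}-x_t\|_\infty^2}{2\nu}.
\end{equation}
In particular $\|x_{t+1}-x_t\|_\infty\le2\nu$.
\end{lemma}

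\begin{proof}
For OMD let $\Phi_t(u)=D_R(u,y_t)/\mu$. By the three-point identity, the optimality condition for $y_{t+1}$ is equivalent to
\begin{equation}\label{eq:three}
\ip{f_t}{A(y_{t+1}-u)}\ge\Phi_{t+1}(u)-\Phi_t(u)+\Phi_t(y_{t+1})\qquad\text{for all }u\in Y.
\end{equation}
For FTRL let $F_t(y)=\sum_{s<t}\ip{f_s}{Ay}-R(y)/\mu$ and $\Phi_t(u)=F_t(y_t)-F_t(u)$. Then \eqref{eq:three} holds with equality. In both cases $\Phi_1\le B/\mu$, because $y_1$ minimizes $R$. Strong convexity gives $\Phi_t(u)\ge\|u-y_t\|^2/(2\mu)\ge\|Au-x_t\|_\infty^2/(2\nu)$, and \eqref{eq:adv} follows. For the last claim take $u=y_t$.
\end{proof}

\section{Damped Best Response}

An exact best response can jump between actions and keep the adversary oscillating. DBR responds to the latest loss too, but pays a penalty for leaving a \emph{discounted leader} $g_t$, which tracks a strategy under which the adversary is nearly at rest.

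\begin{algorithm}[\textbf{Damped Best Response}]\label{alg:dbr}
\mbox{}\\
\textbf{Input:} $T$ and $\Gamma$. Set $t_0=8\sqrt T$, $\gamma=(T/L^2)^{1/3}$ and
\[
a_t=2+\gamma(t+t_0)^{1/3},\qquad \lambda_t=\frac{a_t}{t+t_0},\qquad \rho_t=864\,\nu\lambda_t .
\]
\textbf{State:} $w_1=x_1$, $\ w_{t+1}=(1-\lambda_t)w_t+\lambda_tx_{t+1}$, and $g_t\in\Delta_n$ with $g_t(i)\propto e^{-w_t(i)/\rho_t}$.\\
\textbf{Output:} the uniform strategy $f_1$ and, for $t\ge2$,
\[
f_t=\argmin_{f\in\Delta_n}\ \ip{f}{x_{t-1}}+\rho_t\psi(f)+24\nu\|f-g_{t-1}\|_1^2 .
\]
\end{algorithm}

The update is a convex program. By its optimality conditions, $f_t$ is $g_{t-1}$ clipped coordinatewise between two multiples of $e^{-x_{t-1}/\rho_t}$, so only two scalars have to be found.

\begin{theorem}[\textbf{Dynamic regret of DBR}]\label{thm:upper}
Against every adversary in $\Adv(\Gamma)$, DBR satisfies
\[
\DR_T=O\Big(\Gamma\big(\tfrac{\ln n}{T}\big)^{1/3}\Big).
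\]
More generally, there is an absolute constant $C_1$ with the following property. Suppose that $\mu\le\Gamma/T$ and that DBR is started in a round $s$ with $\Phi_s(y^*)\le H$. Then its dynamic regret in its first $T$ rounds is at most $C_1\eps\sqrt{\Gamma(\Gamma+H)}$.
\end{theorem}

Apart from the bound on $\Phi_1$, the conclusions of Lemma~\ref{lem:adv} are invariant under a shift of time. We may therefore take $s=1$ and assume only $\Phi_1(y^*)\le H$.

We first record the properties of the parameters. The sequence $\lambda_t=2/(t+t_0)+\gamma(t+t_0)^{-2/3}$ is decreasing, each of its two terms is at most $1/4$, and $0\le a_{t+1}-a_t\le\lambda_t$. As $a_t\ge2$, this gives
\begin{equation}\label{eq:par1}
\lambda_t\le\tfrac12,\qquad \frac1{\lambda_{t+1}}-\frac1{\lambda_t}\le\frac1{a_t}\le\tfrac12,\qquad a_{t+1}\le(1+\lambda_t)a_t .
\end{equation}
Moreover $\gamma T^{1/3}=\eps^{-2}\ge\ln T$ and $\nu L=\Gamma\eps^3$. Hence
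\begin{equation}\label{eq:par2}
a_T=O(\eps^{-2}),\qquad L\sum_{t\le T}\rho_t=O(\nu L\eps^{-2})=O(\Gamma\eps),\qquad \sum_{t\le T}\frac1{a_t}=O(T\eps^2).
\end{equation}

Our potential is the regularized value of the averaged loss:
\[
\Psi_t(f)=\ip{f}{w_t}+\rho_t\psi(f),\qquad M_t=\min_{\Delta_n}\Psi_t=\Psi_t(g_t),\qquad U_t=V-M_t .
\]
We have $w_t=Au_t$, where $u_1=y_1$ and $u_{t+1}=(1-\lambda_t)u_t+\lambda_ty_{t+1}\in Y$. Thus $M_t\le\min_iw_t(i)\le V$, and $0\le U_t\le1+\rho_tL$. Let $\alpha_t=\|g_{t+1}-g_t\|_1^2$ and $\beta_t=\|x_{t+1}-x_t\|_\infty^2$. For $t\ge2$ let
\[
d_t=\|f_t-g_{t-1}\|_1,\qquad Q_t=12\nu d_t^2+\frac{\beta_t}{4\nu},\qquad J_t=72\nu\alpha_{t-1}+\frac{\beta_{t-1}}{12\nu}.
\]

\begin{lemma}\label{lem:step}
For every $t\ge2$ and $u\in Y$,
\begin{equation}\label{eq:step}
\frac{U_t-U_{t+1}}{\lambda_t}\ge\big[\ip{f_t}{Au}+\rho_t\psi(f_t)-M_t\big]+\Phi_{t+1}(u)-\Phi_t(u)+Q_t+2J_{t+1}-J_t .
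\end{equation}
\end{lemma}

\begin{proof}
Since $\psi\le0$ and $\rho_{t+1}\le\rho_t$,
\[
M_{t+1}\ge(1-\lambda_t)\Psi_t(g_{t+1})+\lambda_t\big(\ip{g_{t+1}}{x_{t+1}}+\rho_t\psi(g_{t+1})\big).
\]
Strong convexity gives $\Psi_t(g_{t+1})\ge M_t+\rho_t\alpha_t/2$. Using $\lambda_t\le1/2$, we get
\begin{equation}\label{eq:s1}
\frac{U_t-U_{t+1}}{\lambda_t}\ge\ip{g_{t+1}}{x_{t+1}}+\rho_t\psi(g_{t+1})-M_t+216\nu\alpha_t .
\end{equation}
Let $b=\|g_{t+1}-g_{t-1}\|_1$ and $r=\|x_{t+1}-x_{t-1}\|_\infty$. Compare $f_t$ with $g_{t+1}$ in the problem that defines $f_t$, and then replace $x_{t-1}$ by $x_{t+1}$. This gives
\begin{align*}
\ip{g_{t+1}-f_t}{x_{t+1}}+\rho_t\big(\psi(g_{t+1})-\psi(f_t)\big)
&\ge24\nu(d_t^2-b^2)-r(d_t+b)\\
&\ge12\nu d_t^2-36\nu b^2-\frac{r^2}{24\nu}\\
&\ge12\nu d_t^2-J_{t+1}-J_t .
\end{align*}
The second line is Young's inequality. The third uses $b^2\le2\alpha_t+2\alpha_{t-1}$ and $r^2\le2\beta_t+2\beta_{t-1}$. Substitute this in \eqref{eq:s1}, together with $216\nu\alpha_t=3J_{t+1}-\beta_t/(4\nu)$:
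\[
\frac{U_t-U_{t+1}}{\lambda_t}\ge\ip{f_t}{x_{t+1}}-\frac{\beta_t}{2\nu}+\rho_t\psi(f_t)-M_t+Q_t+2J_{t+1}-J_t .
\]
Now apply \eqref{eq:adv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Lemma~\ref{lem:step} with two comparators. All sums run over $2\le t\le T$.

\emph{Initial terms.} Lemma~\ref{lem:adv} gives $J_2=O(\nu)$, $\Phi_2(y^*)\le H+1$ and $\Phi_2(u_2)\le\Phi_2(y_1)\le2\nu$. Also
\[
U_2/\lambda_2\le(2+t_0)U_2\le2+t_0+864\nu La_2=O(\Gamma).
\]

\emph{The comparator $y^*$.} For $u=y^*$ the bracket in \eqref{eq:step} is at least $U_t-\rho_tL$. Let $S=\sum U_t$. By summation by parts, \eqref{eq:par1} and $U_t\ge0$, the left sides of \eqref{eq:step} add up to at most $U_2/\lambda_2+S/2$. Therefore
\begin{equation}\label{eq:S}
S/2\le U_2/\lambda_2+L\sum\rho_t+\Phi_2(y^*)+J_2=O(\Gamma+H).
\end{equation}

\emph{The comparator $u_t$.} For $u=u_t$ the bracket equals $\Psi_t(f_t)-M_t\ge0$. This comparator changes with time, but it moves towards $y_{t+1}$, where $\Phi_{t+1}$ vanishes. Convexity therefore gives $\Phi_{t+1}(u_{t+1})\le(1-\lambda_t)\Phi_{t+1}(u_t)$. With $P_t=\Phi_t(u_t)+J_t\ge0$ we obtain
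\[
\frac{U_t-U_{t+1}}{\lambda_t}\ge Q_t+(1+\lambda_t)P_{t+1}-P_t .
\]
Multiply by $a_t$ and use \eqref{eq:par1}:
\[
(t+t_0)(U_t-U_{t+1})\ge a_tQ_t+a_{t+1}P_{t+1}-a_tP_t .
\]
We have $a_2P_2=O(\nu\eps^{-2})=O(\Gamma)$. Summing and using \eqref{eq:S},
\begin{equation}\label{eq:Q}
\sum a_tQ_t\le(1+t_0)U_2+S+a_2P_2=O(\Gamma+H).
\end{equation}

\emph{The regret.} Fix $i$ and move $f_t$ a fraction $\delta$ of the way to $e_i$. Its distance from $g_{t-1}$ grows by at most $2\delta$, and $\psi$ grows by at most $\delta L$. Optimality of $f_t$, as $\delta\to0$, gives $\ip{f_t-e_i}{x_{t-1}}\le\rho_tL+96\nu d_t$. The regret of round $t\ge2$ is thus at most $\rho_tL+96\nu d_t+2\sqrt{\beta_{t-1}}$. Since $96\nu d_t+2\sqrt{\beta_t}\le32\sqrt{\nu Q_t}$ and $\sqrt{\beta_1}\le2\nu$, Cauchy--Schwarz yields
\[
\DR_T\le1+4\nu+L\sum\rho_t+32\Big(\nu\sum a_tQ_t\Big)^{1/2}\Big(\sum\frac1{a_t}\Big)^{1/2}.
\]
By \eqref{eq:par2} and \eqref{eq:Q}, the first three terms are $O(\Gamma\eps)$ and the last is $O(\eps\sqrt{\Gamma(\Gamma+H)})$. For an adversary in $\Adv(\Gamma)$ take $H=\Gamma$.
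\end{proof}

\begin{remark}[\textbf{DBR vs Prod-BR}]
The analysis of Prod-BR bounds the regret by the path length $\sum_t\|x_{t+1}-x_t\|_\infty$, which is $O(\Gamma)$ whatever the learner does. The proof above shows that DBR shortens this path to $O(\Gamma\eps)$. Against tuned MWU in any $n\times m$ game, for instance, DBR has dynamic regret $O(T^{1/6}(\ln n)^{1/3}\sqrt{\ln m})$.
\end{remark}

\section{Damped Best Response with Restarts}

The learner can observe its own dynamic regret. It can therefore detect that its guess for $\Gamma$ is too small, or that the adversary is not strategic. Let $C_2=\max\{1,6C_1^2\}$.

\begin{algorithm}[\textbf{Restarted DBR}]\label{alg:restart}
For $k=0,1,\dots$, as long as $\Gamma_k=2^k\sqrt T\le2T^{5/6}$, run a new copy of DBR with input $(T,\Gamma_k)$ until the dynamic regret of that copy exceeds $C_2\Gamma_k\eps$. If the last copy is stopped, play MWU with learning rate $\sqrt{L/T}$ in the remaining rounds.
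\end{algorithm}

\begin{theorem}\label{thm:restart}
Restarted DBR has external regret $O(\sqrt{T\ln n})$ against every sequence in $[0,1]^n$. For every $\Gamma\in[\sqrt T,T^{5/6}]$, it has dynamic regret $O(\Gamma(\ln n/T)^{1/3})$ against every adversary in $\Adv(\Gamma)$.
\end{theorem}

\begin{proof}
Copy $k$ has dynamic regret at most $C_2\Gamma_k\eps+1\le2C_2\Gamma_k\eps$. All copies together thus contribute $O(T^{5/6}\eps)=O(\sqrt{TL})$. MWU adds $O(\sqrt{TL})$ external regret \cite{cesa06}. This proves the first claim.

For the second, let $k$ be the first index with $\Gamma_k\ge\Gamma$, so that $\Gamma_k\le2\Gamma$. The earlier copies have total dynamic regret at most $2C_2\Gamma_k\eps$. Suppose that copy $k$ starts in round $s$. By Lemma~\ref{lem:adv} and $\min_ix_t(i)\le V$,
\[
\Phi_s(y^*)\le\Gamma+\sum_{t<s}\big(\ip{f_t}{x_{t+1}}-V\big)\le3\Gamma+\DR_{s-1}\le(3+2C_2)\Gamma_k .
\]
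By Theorem~\ref{thm:upper}, the regret of copy $k$ is at most $C_1\sqrt{4+2C_2}\,\Gamma_k\eps\le C_2\Gamma_k\eps$. This copy is never stopped, and $\DR_T\le6C_2\Gamma\eps$.
\end{proof}

\section{Lower Bound against Mirror Descent}

\begin{theorem}[\textbf{Optimality of DBR}]\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ such that the following holds. Let $T\ge T_0$, $\ T^2\le n\le\exp(T/\ln^3T)$ and $\sqrt T\le\Gamma\le T$. For every deterministic learner there are a matrix $A\in[0,1]^{n\times T}$ and an OMD adversary on $\Delta_T$, belonging to $\Adv(\Gamma)$, against which
\[
\DR_T\ge c\,\Gamma\big(\tfrac{\ln n}{T}\big)^{1/3}.
\]
This remains true if the learner also observes $y_t$ after each round.
\end{theorem}

The proof has four parts. Section~\ref{sec:real} gives a condition under which a loss sequence is produced by some OMD adversary. Section~\ref{sec:seq} builds a sequence against the given learner. Section~\ref{sec:check} verifies the condition, and Section~\ref{sec:count} bounds the regret from below. The auxiliary notation of Sections 4 and 5 is no longer in force.

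\subsection{Realizing a loss sequence}\label{sec:real}

Summing \eqref{eq:three} with $u=y_s$ shows that an OMD adversary gains at least a certain amount over each of its own past strategies. The next lemma is a converse. It requires no comparison with future strategies, so the sequence can be built online.

\begin{lemma}\label{lem:real}
Let $0<G\le1$, let $A$ have columns $x_1,\dots,x_T\in[0,G]^n$, and let $f_1,\dots,f_T\in\Delta_n$. Let $R_0$ be smooth near $\Delta_T$, with $D_{R_0}(y,y')\ge\frac12\|A(y-y')\|_\infty^2$ on $\Delta_T$. Put $c_{s,t}=D_{R_0}(e_s,e_t)$ and $\bar c=\max_{s,t}c_{s,t}$. Suppose that, for all $s<t$,
\begin{equation}\label{eq:fwd}
\mu\sum_{\tau=s}^{t-1}\ip{f_\tau}{x_{\tau+1}-x_s}>c_{s,t}+\sum_{\tau=s}^{t-1}c_{\tau+1,\tau}.
\end{equation}
Then there is an OMD adversary on $\Delta_T$, with matrix $A$, learning rate $\mu$ and $B\le\bar c+2\mu GT$, that answers $f_1,\dots,f_{t-1}$ with $y_t=e_t$ for every $t\le T$.
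\end{lemma}

\begin{proof}
We first choose the Bregman divergences between the vertices. For $\delta>0$ set $D_{t,t}=0$, $D_{t+1,t}=c_{t+1,t}+2\delta$, and
\[
D_{s,t}=\begin{cases}
\sum_{\tau=s}^{t-1}\big(\mu\ip{f_\tau}{x_{\tau+1}-x_s}-D_{\tau+1,\tau}\big),& s<t,\\[2pt]
\bar c+2\mu G(s-t),& s\ge t+2 .
\end{cases}
\]
By \eqref{eq:fwd}, for small $\delta$ we have $D_{s,t}>c_{s,t}+\delta$ whenever $s\ne t$. In particular $D_{t,t+1}>0$, which gives $D_{t+1,t}<\mu G$. For all $s$ and all $t<T$ we then have
\begin{equation}\label{eq:kkt}
D_{s,t+1}\le D_{s,t}-D_{t+1,t}+\mu\ip{f_t}{x_{t+1}-x_s}.
\end{equation}
Indeed, equality holds for $s\le t+1$. For $s\ge t+2$ the right side is at least $\bar c+2\mu G(s-t-1)$, which is at least $D_{s,t+1}$.

Next we interpolate. On $\mathbb R^T$ let
\[
P(y)=\max_t\sum_{s\ne t}(c_{s,t}+\delta-D_{s,t})\,y(s).
\]
At $e_t$ the $t$-th linear function is $0$ and all the others are negative. So $P$ coincides with the $t$-th function near $e_t$. Convolving $P$ with a smooth symmetric probability density of small support gives a smooth convex function $\tilde P$ that still does so. Let $R=R_0+\frac\delta2\|\cdot\|_2^2+\tilde P$. Then $D_R(e_s,e_t)=D_{s,t}$, and $R$ is $1$-strongly convex for the norm $(\|Av\|_\infty^2+\delta\|v\|_2^2)^{1/2}$.

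Subtract from $R$ its tangent plane at $e_1$. Its minimum is now $R(e_1)=0$, and its maximum is $\max_sD_{s,1}\le\bar c+2\mu GT$. Finally, \eqref{eq:kkt} is the optimality condition \eqref{eq:three} for the step from $e_t$ to $e_{t+1}$, at $u=e_s$. That condition is affine in $u$, so it holds on all of $\Delta_T$.
\end{proof}

\subsection{The hard loss sequence}\label{sec:seq}

We need many sign vectors that cannot cancel one another. The following estimate is of a known type \cite{giannopoulos02}; a proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:sign}
For integers $1\le r\le K$ and $N>11^rK\ln(36\sqrt K)$ there is a matrix $\Xi\in\{\pm1\}^{N\times K}$ with $\|\Xi y\|_\infty\ge\frac14\sqrt{r/K}\,\|y\|_1$ for all $y\in\mathbb R^K$.
\end{lemma}

Set
\[
K=\lceil T\eps\rceil,\quad r=\lfloor L/5\rfloor,\quad \theta=\tfrac18\sqrt{r/K},\quad \kappa=2^{-14}\theta,\quad \mu=\Gamma/T,\quad \omega=\mu\kappa/127 .
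\]
Recall that $L=T\eps^3\ge2\ln T$ and $\eps\le1/\ln T$. For large $T$ we therefore have $3\le r\le K\le T$ and $\eps/28\le\theta\le\eps$.

Take $\Xi$ from Lemma~\ref{lem:sign} with the smallest allowed $N$. Append the negative of each row. Then repeat rows so that each occurs at least $2/\kappa$ times and there are exactly $n$ rows. This is possible for large $T$: since $11^r\le n^{0.48}$, we need only $O(n^{0.48}\,T\ln T)$ rows, while $n^{0.52}\ge T^{1.04}$. Call the resulting columns $\xi_1,\dots,\xi_K\in\{\pm1\}^n$.

Consider a vector $v=\sum_jy_j(\theta\one+\sigma_j\xi_j)$ with $y_j\ge0$ and $\sigma_j\in\{\pm1\}$. Let $W=\|\sum_jy_j\sigma_j\xi_j\|_\infty$, so that $W\ge2\theta\|y\|_1$. By the symmetry of the rows, $\min_iv(i)=\theta\|y\|_1-W\le-W/2$. Also $\|v\|_\infty\le3W/2$. Hence
\begin{equation}\label{eq:cone}
\min_iv(i)\le-\tfrac13\|v\|_\infty,\quad\text{and the minimum is attained by at least $2/\kappa$ actions.}
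\end{equation}

Divide the rounds into blocks of length $K$; the last block may be shorter. We maintain a list of \emph{pieces} $b_1,\dots,b_{k_t}\in\mathbb R^n$, a distribution $p_t$ on their indices, a \emph{level} $h_t\in\mathbb R$ and a \emph{dip} $\zeta_t\in\mathbb R_+^n$. The loss is
\[
x_t=\omega\,(h_t\one+z_t),\qquad z_t=v_t-\zeta_t,\qquad v_t=\sum_jp_t(j)b_j .
\]

\emph{First round of a block.} Append the piece $0$, let $p_t$ be the point mass on it, and set $\zeta_t=0$. Set $h_1=6$, and $h_t=h_{t-1}+26$ at the start of each later block.

\emph{Steps inside a block.} Suppose that $t\to t+1$ is the $j$-th step inside a block. The losses $x_1,\dots,x_t$ are fixed, so they determine both $f_t$ and $f_{t+1}$. Set $h_{t+1}=h_t+1/K$ and proceed as follows.
\begin{enumerate}
\item Reweight the pieces: $\hat p_t(k)\propto p_t(k)\exp(4\ip{f_t}{b_k}/\theta)$. Let $\hat v_t=\sum_k\hat p_t(k)b_k$.
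\item If $\|\hat v_t\|_\infty\le3$, choose a sign $\sigma_j$ with $\ip{f_t}{\sigma_j\xi_j}\ge0$ and append the piece $\hat v_t+\theta\one+\sigma_j\xi_j$. Set $p_{t+1}=\frac12\hat p_t+\frac12e_{k_t+1}$ and $I_t=1$. Otherwise set $p_{t+1}=\hat p_t$ and $I_t=0$.
\item Let $\chi_t=\KL(\hat p_t\|p_t)+I_t$. Call the step \emph{active} if $\chi_t\ge1/3200$, and \emph{quiet} otherwise. In a quiet step set $\zeta_{t+1}=(\zeta_t-f_t/\kappa)_+$. In an active step set $\zeta_{t+1}=e_i/4$, where $i$ minimizes $v_{t+1}(i)$ and satisfies $f_t(i)+f_{t+1}(i)\le\kappa$.
\end{enumerate}

Every piece of a block is a nonnegative combination of that block's vectors $\theta\one+\sigma_j\xi_j$. So \eqref{eq:cone} applies to every $v_t$, and the action $i$ in step 3 exists. Every piece has $\|b_k\|_\infty\le5$. Every dip has at most one nonzero entry, which is at most $1/4$. Finally, $6\le h_t\le6+27T/K$. The entries of $x_t$ therefore lie between $0$ and $38\omega T/K\le38\omega/\eps$, so
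\begin{equation}\label{eq:G}
x_t\in[0,G]^n\qquad\text{with }G=2^{-14}\mu\le1 .
\end{equation}

\subsection{The sequence comes from mirror descent}\label{sec:check}

\textbf{The regularizer.} The entropy of $p_t$ would assign infinite cost to the arrival of a new piece. We avoid this by mixing $p_t$ with a distribution concentrated around the newest index. There are at most $T$ pieces, so we regard the indices as points of the cycle $\mathbb Z_T$, with $b_j=0$ for unused $j$. Define distributions on $\mathbb Z_T$ by
\[
q_t(j)\propto\max\{2^{-\operatorname{dist}(j,k_t)},1/T\},\qquad \pi_t=\tfrac12(p_t+q_t).
\]
The normalizing constant is independent of $t$ and is at most $4$. Hence, coordinatewise,
\begin{equation}\label{eq:q}
q_t\ge\frac1{4T},\qquad q_t(k_t+1)\ge\frac18,\qquad q_s\le2^{|k_s-k_t|}q_t .
\end{equation}
For $y\in\Delta_T$ put $(h,\zeta,\pi,q)=\sum_ty(t)\,(h_t,\zeta_t,\pi_t,q_t)$ and
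\[
R_0(y)=127\omega^2\big(\tfrac12h^2+\tfrac12\|\zeta\|_2^2+\psi(\pi)+\psi(q)\big).
\]
This function is smooth near $\Delta_T$. Let $A$ have columns $x_t$, so that $Ay=\omega\big(h\one-\zeta+\sum_j(2\pi-q)(j)b_j\big)$. Then
\[
\|A(y-y')\|_\infty\le\omega\big(|h-h'|+\|\zeta-\zeta'\|_2+10\|\pi-\pi'\|_1+5\|q-q'\|_1\big).
\]
Since $1+1+10^2+5^2=127$, the Cauchy--Schwarz and Pinsker inequalities give $D_{R_0}(y,y')\ge\frac12\|A(y-y')\|_\infty^2$. In the notation of Lemma~\ref{lem:real},
\begin{gather*}
c_{s,t}=\mu\omega\kappa\big(\tfrac12(h_s-h_t)^2+d(s,t)\big),\\
d(s,t)=\tfrac12\|\zeta_s-\zeta_t\|_2^2+\KL(\pi_s\|\pi_t)+\KL(q_s\|q_t).
\end{gather*}
By \eqref{eq:q} and $1/\kappa\ge2^{14}\ln T$,
\begin{equation}\label{eq:dmax}
d(s,t)\le1+2\ln(8T)<1/\kappa .
\end{equation}

We now verify \eqref{eq:fwd}. Fix $s<t$. Sums run over $s\le\tau<t$.

\textbf{The level.} The increments of $h$ lie in $(0,26]$, and $26\kappa\le1/2$. Thus
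\[
\frac\kappa2\Big((h_t-h_s)^2+\sum(h_{\tau+1}-h_\tau)^2\Big)=\kappa\sum(h_{\tau+1}-h_\tau)(h_{\tau+1}-h_s)\le\frac12\sum(h_{\tau+1}-h_s).
\]
After dividing \eqref{eq:fwd} by $\mu\omega$, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\sum\Big(\frac{h_{\tau+1}-h_s}2+\ip{f_\tau}{z_{\tau+1}-z_s}\Big)>\kappa\Big(d(s,t)+\sum d(\tau+1,\tau)\Big).
\end{equation}

\textbf{Rounds in the same block.} Here the support of $p_s$ is contained in that of $p_\tau$. The definition of $\hat p_\tau$ gives the identity
\[
\ip{f_\tau}{\hat v_\tau-v_s}=\frac\theta4\big(\KL(p_s\|\hat p_\tau)-\KL(p_s\|p_\tau)+\KL(\hat p_\tau\|p_\tau)\big).
\]
If $I_\tau=1$, then $\ip{f_\tau}{v_{\tau+1}-\hat v_\tau}\ge\theta/2$ and $\KL(p_s\|p_{\tau+1})=\KL(p_s\|\hat p_\tau)+\ln2$. Since $2-\ln2\ge1$ and $\theta/4=4096\kappa$, summing gives
\begin{equation}\label{eq:gain}
\sum\ip{f_\tau}{v_{\tau+1}-v_s}\ge4096\,\kappa\Big(\KL(p_s\|p_t)+\sum\chi_\tau\Big).
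\end{equation}
We show that this gain covers the entropy terms and the dips.

For the entropy terms, \eqref{eq:q} and the joint convexity of $\KL$ give
\[
\KL(q_{\tau+1}\|q_\tau)\le\chi_\tau,\qquad \KL(q_s\|q_t)\le\sum\chi_\tau,\qquad \KL(\pi_s\|\pi_t)\le\KL(p_s\|p_t)+\sum\chi_\tau .
\]
We also have $\KL(\pi_{\tau+1}\|\pi_\tau)\le2\chi_\tau$. For $I_\tau=0$ this is joint convexity again. For $I_\tau=1$, write
\[
\pi_{\tau+1}=\tfrac14\hat p_\tau+\big(\tfrac14e_{k_\tau+1}+\tfrac12q_{\tau+1}\big).
\]
The second summand has mass $3/4$ and is at most $3q_\tau$ by \eqref{eq:q}. The log-sum inequality then bounds the divergence by $\frac14\KL(\hat p_\tau\|p_\tau)+\frac34\ln6\le2\chi_\tau$. Altogether, the entropy terms on the right of \eqref{eq:goal} are at most $\kappa\big(\KL(p_s\|p_t)+5\sum\chi_\tau\big)$.

For the dips, we claim that
\begin{equation}\label{eq:dip}
\ip{f_\tau}{\zeta_s-\zeta_{\tau+1}}\ge\frac\kappa2\Big(\|\zeta_s-\zeta_{\tau+1}\|_2^2-\|\zeta_s-\zeta_\tau\|_2^2+\|\zeta_{\tau+1}-\zeta_\tau\|_2^2\Big)-3200\,\kappa\chi_\tau .
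\end{equation}
In a quiet step, $\zeta_{\tau+1}$ is the Euclidean projection of $\zeta_\tau-f_\tau/\kappa$ onto $\mathbb R^n_+$. The projection inequality gives \eqref{eq:dip} even without its last term. In an active step, the left side is at least $-\kappa/4$ and the right side is at most $\kappa/8-\kappa$.

Sum \eqref{eq:dip} over $\tau$ and add \eqref{eq:gain}. Since $4096\ge3200+5$,
\begin{equation}\label{eq:block}
\sum\ip{f_\tau}{z_{\tau+1}-z_s}\ge\kappa\Big(d(s,t)+\sum d(\tau+1,\tau)\Big).
\end{equation}
The level increases strictly, so \eqref{eq:goal} follows.

\textbf{Rounds in different blocks.} Let $\ell$ be the last round of the block containing $s$, so that $s\le\ell<t$. By \eqref{eq:block}, the terms with $\tau<\ell$ on the left of \eqref{eq:goal} add up to at least $\kappa\sum_{s\le\tau<\ell}d(\tau+1,\tau)$. Each term with $\tau\ge\ell$ is at least $13-10-\frac14>2$. By \eqref{eq:dmax} this exceeds $\kappa\big(d(\tau+1,\tau)+d(s,t)\big)$. There is at least one such term, so \eqref{eq:goal} holds.

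\textbf{The range of the regularizer.} Lemma~\ref{lem:real} now provides a fixed game and a fixed OMD adversary. By induction on $t$, their play against the learner is exactly the sequence we built. By \eqref{eq:G} and \eqref{eq:dmax}, $\bar c\le64G^2+\mu\omega\le\mu^2$. Hence
\[
B\le\mu^2+2^{-13}\mu^2T\le\mu^2T=\mu\Gamma,
\]
and the adversary belongs to $\Adv(\Gamma)$. It plays $y_t=e_t$, which is known before the construction starts, so the argument is unchanged if the learner observes $y_t$.

\subsection{The regret of the learner}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda_t=\ip{f_t}{z_t}-\min_iz_t(i)\ge0$ and $\Lambda=\sum_t\Lambda_t$, so that $\DR_T=\omega\Lambda$. Let $N_a$ and $N_q$ be the numbers of active and quiet steps. Then $N_a+N_q=T-\lceil T/K\rceil\ge T/2$.

After an active step $t\to t+1$, the dip lies on a minimizer of $v_{t+1}$ to which $f_{t+1}$ gives weight at most $\kappa$. Thus $\Lambda_{t+1}\ge(1-\kappa)/4$, and
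\[
\Lambda\ge N_a/8 .
\]

In a quiet step no piece is appended, so $\|v_{t+1}\|_\infty>3$. By \eqref{eq:cone}, $\min_iv_{t+1}(i)<-1$. Pinsker's inequality gives $\|v_{t+1}-v_t\|_\infty\le5\sqrt{2\chi_t}\le1/8$. Hence
\[
\Lambda_t\ge\ip{f_t}{v_t}-\tfrac14-\min_iv_t(i)\ge\ip{f_t}{v_{t+1}}+\tfrac12 .
\]
Apply \eqref{eq:gain} from the first round of each block, where $v_s=0$, to its last round. It shows that the sum of $\ip{f_t}{v_{t+1}}$ over all active and quiet steps is nonnegative. Each active step contributes at most $5$ to this sum. Therefore
\[
\Lambda\ge N_q/2-5N_a .
\]
The two bounds give $T/2\le N_a+N_q\le2\Lambda+11N_a\le90\Lambda$. We conclude that
\[
\DR_T\ge\frac{\omega T}{180}=\frac{\Gamma\theta}{2^{14}\cdot127\cdot180}\ge c\,\Gamma\eps .\qedhere
\]
\end{proof}

\begin{remark}[\textbf{The exponent $1/3$}]
The learner loses about $\mu\theta$ per round. The sign vectors last for about $L/\theta^2$ rounds, after which the adversary must raise all losses by about $\mu\theta$ in order to start again. The total rise is about $\mu T\theta^3/L$. An adversary with regret $\Gamma=\mu T$ can postpone a rise of only about $\Gamma/T=\mu$. This forces $\theta^3\lesssim L/T$.
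\end{remark}

\section{Conclusion}

In a zero-sum game, a learner can damp an unknown FTRL or OMD adversary and reduce its own dynamic regret from $O(\Gamma)$ to $O(\Gamma(\log n/T)^{1/3})$. For adversaries tuned for $O(\sqrt T)$ regret this is $O(T^{1/6}(\log n)^{1/3})$, and it is compatible with optimal worst-case external regret. No deterministic learner can do better against this class when $n\ge T^2$. The lower bound uses an OMD adversary whose regularizer and norm are adapted to the learner. It does not determine the rate for randomized learners, for FTRL adversaries alone, or for fixed $n$.

\begin{thebibliography}{99}\small
\bibitem{assos24} A. Assos, Y. Dagan and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. \emph{NeurIPS}, 2024.
\bibitem{cai23} Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. \emph{ICML}, 2023.
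\bibitem{cesa06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{cheung21} Y. K. Cheung and G. Piliouras. Online optimization in games via control theory: connecting regret, passivity and Poincar\'e recurrence. \emph{ICML}, 2021.
\bibitem{deng19} Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. \emph{NeurIPS}, 2019.
\bibitem{dinh23} L. C. Dinh, T.-D. Nguyen, A. Zemkoho and L. Tran-Thanh. Achieving better regret against strategic adversaries. arXiv:2302.06652, 2023.
\bibitem{dinh20} L. C. Dinh, L. Tran-Thanh, T.-D. Nguyen and A. Zemkoho. Last round convergence and no-instant regret in repeated games with asymmetric information. arXiv:2003.11727, 2020.
\bibitem{dragomir22} R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Mathematical Programming}, 2022.
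\bibitem{gao19} B. Gao and L. Pavel. Continuous-time discounted mirror-descent dynamics in monotone concave games. arXiv:1912.03460, 2019.
\bibitem{giannopoulos02} A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete \& Computational Geometry}, 2002.
\bibitem{nemirovski83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rakhlin13} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem{su26} Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026.
\bibitem{syrgkanis15} V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire. Fast convergence of regularized learning in games. \emph{NeurIPS}, 2015.
\bibitem{taylor17} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.
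\bibitem{tsuchiya26} T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
\bibitem{zames68} G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 1968.
\end{thebibliography}

\appendix
\section{Missing Proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Split the coordinates into $r$ groups of size at most $2K/r$. Fix $y$ with $\|y\|_1=1$, and let $\xi$ be a uniformly random sign vector. Let $y'$ be the restriction of $y$ to one group. The variable $X=\ip{\xi}{y'}$ is symmetric, with $\mathbb EX^2=\|y'\|_2^2$ and $\mathbb EX^4\le3\|y'\|_2^4$. The Paley--Zygmund inequality applied to $X^2$ gives
\[
\Pr\big(X\ge\tfrac12\|y'\|_2\big)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}>\tfrac1{11}.
\]
Also $\frac12\|y'\|_2\ge\frac13\sqrt{r/K}\,\|y'\|_1$. The groups are independent, so $\ip{\xi}{y}\ge\frac13\sqrt{r/K}$ with probability at least $11^{-r}$.

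Let $\delta=\frac1{12}\sqrt{r/K}$. The $\ell_1$ unit sphere has a $\delta$-net, in the $\ell_1$ distance, of size at most $(3/\delta)^K\le(36\sqrt K)^K$. Draw the $N$ rows of $\Xi$ independently. The probability that some net point has $\|\Xi y\|_\infty<\frac13\sqrt{r/K}$ is at most $(36\sqrt K)^K\exp(-11^{-r}N)<1$. Fix a matrix for which no net point does. The map $y\mapsto\|\Xi y\|_\infty$ is $1$-Lipschitz for $\|\cdot\|_1$, so it is at least $\frac13\sqrt{r/K}-\delta=\frac14\sqrt{r/K}$ on the whole sphere.
\end{proof}

\end{document}
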